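# A Short Analysis of Optimism in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits Optimistic-COCO, the adaptive algorithm of Zhang, Guo and Liu for constrained online convex optimization (COCO). Their main theorem gives anytime regret $\mathcal O(\sqrt{V_t})$ and constraint violation $\mathcal O(1/\delta)$, where $V_t$ is the gradient variation along the decisions and $\delta$ is the Slater constant. We give a short, self-contained proof for the same algorithm and parameter schedule. It consists of one telescoping inequality, valid on time intervals, and two substitutions into it. No multi-step Lyapunov drift lemma is needed. The argument also improves the violation bound to $\mathcal O(1/\sqrt\delta)$.

## 1 Introduction

In COCO, a learner repeatedly picks a point $x_t$ from a simple convex set and is then shown a convex loss $f_t$. Further constraints $\boldsymbol g(x)\le \boldsymbol 0$ are too expensive to enforce by projection, so they are only required to hold in the long run. The learner should compete with the best feasible point while keeping $\sum_t \boldsymbol g(x_t)$ small.

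Under Slater's condition, [Qiu *et al.*, 2023] combined constant violation with a regret that scales with the variation of the loss gradients, provided this variation is known in advance. [Zhang *et al.*, 2025] removed that requirement with Optimistic-COCO. Their analysis has five lemmas. After a common one-step inequality, it splits into two branches. The first derives a $K$-step drift bound for a virtual queue and then bounds the queue by contradiction. The second derives a separate one-step regret bound and sums it. This suggests a question:

*Can both guarantees of Optimistic-COCO be read off from a single estimate?*

We show that they can. Our contributions are as follows.

- **A shorter proof:** We measure the squared queue length from its largest value. Growth of the adaptive weights then has a favorable sign, and every term telescopes (Lemma 1). The violation bound is this lemma at the Slater point, on the interval in which the queue climbs from half of its peak to its peak. The regret bound is the same lemma at the optimal point.
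- **A stronger guarantee:** The violation is at most the larger of $\sqrt{8FD/\delta}$ and a constant independent of $\delta$, plus the contribution of the first round. Here $F$ is the Lipschitz constant of the losses and $D$ is the diameter of the decision set.
- **Explicit constants:** The published schedule contains an undefined constant $M$ and a smoothness constant $G$ that needs care when there are many constraints. We specify both (Remark 1).

| | [Zhang *et al.*, 2025] | This paper |
|---|---|---|
| Lemmas | five | one |
| Prediction error | estimated separately for drift and regret | estimated once |
| Queue bound | $K$-step drift, then contradiction | one substitution |
| Regret | $\mathcal O(\sqrt{V_t})$ | $\mathcal O(\sqrt{V_t})$ |
| Violation | $\mathcal O(1/\delta)$ | $\mathcal O(1/\sqrt\delta)$ |

Table 1: The two analyses. We compare with the proceedings version of [Zhang *et al.*, 2025], which defers the proofs of four of its lemmas to an appendix. We know of no other proof of the theorem.

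### 1.1 Related Work

**Optimism in online optimization:** Gradient-variation regret and optimistic updates were developed by [Chiang *et al.*, 2012; Rakhlin and Sridharan, 2013]. [Yu and Zhao, 2026] give a recent simplified treatment without long-term constraints. Our primal estimate uses known tools. The telescoping cross term appears in [Malitsky and Tam, 2020], and [Hamedani and Aybat, 2021] use a similar potential for alternating primal-dual steps. Measuring a quantity from its upper bound is the summation by parts of [Zinkevich, 2003] in another form. The square-root telescoping for adaptive rates is as in [Auer *et al.*, 2002].

**COCO:** Long-term constraints were studied by [Mahdavi *et al.*, 2012], and [Yu and Neely, 2020] obtained constant violation with virtual queues. The closest work is [Zhang *et al.*, 2025], to whom the algorithm, the schedule and the original theorem are due. Like them, we start from the optimality conditions of the two updates, but we invoke none of their lemmas. The idea that guarantees on all intervals keep dual variables bounded is used for constrained bandit problems by [Castiglioni *et al.*, 2023; Bernasconi *et al.*, 2024]. Our contribution is an interval inequality that makes this idea work when the weights depend on the queue and may grow without bound.

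## 2 Constrained Online Convex Optimization

Let $\mathcal X_0\subset\mathbb R^d$ be closed and convex. The losses $f_1,\dots,f_T$ and the components of $\boldsymbol g=(g_1,\dots,g_m)^\top$ are convex and differentiable, and $f_0=0$. We write $J(x)$ for the Jacobian of $\boldsymbol g$, and $\|\cdot\|$ for the Euclidean or operator norm. Let $x^*$ minimize $\sum_{k\le T} f_k$ over $\{x\in\mathcal X_0:\boldsymbol g(x)\le\boldsymbol 0\}$. The regret, violation and gradient variation are

$$
\mathcal R(t)=\sum_{k=1}^t\big(f_k(x_k)-f_k(x^*)\big),\qquad 
\mathcal V(t)=\max_i\sum_{k=1}^t g_i(x_k),
$$

$$
V_t=\sum_{k=1}^t\|\nabla f_k(x_k)-\nabla f_{k-1}(x_k)\|^2 .
$$

The assumptions are those of [Zhang *et al.*, 2025], with positive constants $D,F,G,R,\delta$.

**Assumption 1.** *$\mathcal X_0$ has diameter at most $D$.*

**Assumption 2.** *Each $f_t$ and each $\nabla f_t$ is $F$-Lipschitz on $\mathcal X_0$.*

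**Assumption 3.** *On $\mathcal X_0$, the map $\boldsymbol g$ and each $\nabla g_i$ are $G$-Lipschitz, and $\|\boldsymbol g\|\le R$.*

**Assumption 4.** *Some $\hat x\in\mathcal X_0$ satisfies $g_i(\hat x)\le-\delta$ for all $i$.*

Gradients are taken within the affine hull of $\mathcal X_0$, so $\|\nabla f_t\|\le F$ and $\|J\|\le G$. Let $H$ be the Lipschitz constant of $J$. Assumption 3 gives $H\le\sqrt m\,G$. Since $G$ is only an upper bound, we choose it large enough that

$$
H\le 2G. \tag{1}
$$

This is automatic for affine constraints and for $m\le4$. Otherwise it is achieved by replacing $G$ with $\sqrt m\,G/2$, so no instance is excluded.

## 3 Optimistic-COCO

The algorithm keeps a virtual queue $\boldsymbol Q_t\ge\boldsymbol 0$, a trade-off parameter $\phi_t$ and a learning rate $\eta_t$. For $t\ge2$, the gradient of its Lagrange function $f_t+\phi_{t-1}\boldsymbol Q_t^\top\boldsymbol g$ at the current decision is

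$$
\ell_t=\nabla f_t(x_t)+\phi_{t-1}J(x_t)^\top\boldsymbol Q_t .
$$

> **Algorithm 1** Optimistic-COCO [Zhang *et al.*, 2025]
>
> Start with $x_1\in\mathcal X_0$, $\boldsymbol Q_1=\boldsymbol 0$ and $\ell_0=\ell_1=0$. For $t=1,2,\dots$:
>
> 1. Set $\theta_t=2\ell_t-\ell_{t-1}$.
> 2. Play $x_{t+1}=\arg\min_{x\in\mathcal X_0}\ \langle\theta_t,x\rangle+\frac1{2\eta_t}\|x-x_t\|^2$ and observe $f_{t+1}$.
> 3. Set $\boldsymbol Q_{t+1}=[\boldsymbol Q_t+\boldsymbol g(x_{t+1})]^+$ and compute $\phi_{t+1},\eta_{t+1}$.

We abbreviate

$$
q_t=\|\boldsymbol Q_t\|,\qquad a_t=\frac1{2\eta_t},\qquad e_t=\ell_t-\ell_{t-1}.
$$

## 4 Main Results

**Theorem 1.** *Fix any $M\ge G$, with $G$ chosen as in (1). Starting from $\phi_0=a_0=0$, let*

$$
\phi_t=\max\{\sqrt{V_t}+q_t+2F+R,\ \phi_{t-1}\},\qquad
a_t=\max\{4G\phi_tq_t+4M^2\phi_t+4F,\ a_{t-1}\}.
$$

*Under Assumptions 1–4, Algorithm 1 satisfies, for every $t\in[T]$,*

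$$
\mathcal R(t)\le 2FD+\big(\tfrac12\bar B^2+2C\bar B\big)\big(\sqrt{V_t}+\bar B+2F+R\big)=\mathcal O(\sqrt{V_t}),
$$

$$
\mathcal V(t)\le R+\bar B=\mathcal O(1/\sqrt\delta),
$$

*where $C$ depends only on $D$ and $G$, and*

$$
\bar B=\max\Big\{4R,\ M^2,\ \sqrt{8FD/\delta},\ 24C+32C^2F/D\Big\}.
$$

As in the original theorem, $\mathcal O(\sqrt{V_t})$ includes an additive constant. Since $\delta\le R$, our violation bound implies the original bound $\mathcal O(1/\delta)$. The schedule uses no knowledge of $T$, $V_T$ or $\delta$.

**Remark 1.** *The proceedings version of [Zhang et al., 2025] neither defines $M$ nor mentions the normalization (1). We allow every $M\ge G$. If $G$ is left unnormalized, the same proof gives the same bounds for all sufficiently large $M$. In that case $M$ must in general depend on $\delta$, or the statement is false. Both facts are proved in the Appendix, which the proof below does not use.*

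### Proof of Theorem 1

The sequences $\phi_k$ and $a_k$ are nondecreasing. In one round, $\sqrt{V_k}$ grows by at most $2F$ and $q_k$ by at most $R$. The schedule therefore gives

$$
\phi_k\ge\max\{\sqrt{V_{k+1}},\,q_{k+1}\},\qquad
4(F+G\phi_kq_k+M^2\phi_k)\le a_k\le\phi_k\Big(4G\max_{j\le k}q_j+4M^2+2\Big). \tag{2}
$$

Both guarantees come from the following lemma.

**Lemma 1.** *Let $2\le s\le t\le T$, $u\in\mathcal X_0$ and $B\ge\max_{k\le t}q_k$. Put $S_k=\frac{\phi_k}2(B^2-q_k^2)$. Then, for a constant $C$ depending only on $D$ and $G$,*

$$
\sum_{k=s+1}^t\Big(f_k(x_k)-f_k(u)-\phi_{k-1}\boldsymbol Q_k^\top\boldsymbol g(u)\Big)\le S_t-S_s+C\phi_t(B+M^2).
$$

*Proof.* Define

$$
E_k=\frac{\|e_k\|^2}{2a_k}-\langle e_k,x_k-u\rangle-a_k\big(D^2-\|x_k-u\|^2\big).
$$

Fix $s\le k<t$, and write $\Delta x=x_{k+1}-x_k$ and $\Delta\boldsymbol Q=\boldsymbol Q_{k+1}-\boldsymbol Q_k$. By convexity of $f_{k+1}+\phi_k\boldsymbol Q_{k+1}^\top\boldsymbol g$, the summand with index $k+1$ is at most

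$$
\langle\ell_{k+1},x_{k+1}-u\rangle-\phi_k\boldsymbol Q_{k+1}^\top\boldsymbol g(x_{k+1}). \tag{3}
$$

*Primal step.* The optimality condition for $x_{k+1}$ gives

$$
\langle\theta_k,x_{k+1}-u\rangle\le2a_k\langle\Delta x,u-x_{k+1}\rangle
=a_k\big(\|x_k-u\|^2-\|x_{k+1}-u\|^2-\|\Delta x\|^2\big).
$$

We have $\ell_{k+1}=\theta_k+e_{k+1}-e_k$ and $-\langle e_k,\Delta x\rangle\le\frac{\|e_k\|^2}{2a_k}+\frac{a_k}2\|\Delta x\|^2$. Hence

$$
\begin{aligned}
\langle\ell_{k+1},x_{k+1}-u\rangle
&\le E_k+\langle e_{k+1},x_{k+1}-u\rangle+a_k\big(D^2-\|x_{k+1}-u\|^2\big)-\frac{a_k}2\|\Delta x\|^2\\
&\le E_k-E_{k+1}+\frac{\|e_{k+1}\|^2}{2a_k}-\frac{a_k}2\|\Delta x\|^2,
\end{aligned}\tag{4}
$$

where the second line uses $a_k\le a_{k+1}$ and $\|x_{k+1}-u\|\le D$.

*Dual step.* The vectors $\Delta\boldsymbol Q$ and $\boldsymbol g(x_{k+1})$ agree in every coordinate where $\boldsymbol Q_{k+1}$ is nonzero. Since $\phi_k\le\phi_{k+1}$ and $q_{k+1}\le B$,

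$$
\phi_k\boldsymbol Q_{k+1}^\top\boldsymbol g(x_{k+1})
=\frac{\phi_k}2\big(q_{k+1}^2-q_k^2+\|\Delta\boldsymbol Q\|^2\big)
\ge S_k-S_{k+1}+\frac{\phi_k}2\|\Delta\boldsymbol Q\|^2. \tag{5}
$$

*Change of the gradient.* Split $e_{k+1}=w_1+w_2+w_3+w_4$ according to the changes in the loss, the decision, the queue and the weight:

$$
\begin{aligned}
w_1&=\nabla f_{k+1}(x_{k+1})-\nabla f_k(x_{k+1}),\\
w_2&=\nabla f_k(x_{k+1})-\nabla f_k(x_k)+\phi_k\big(J(x_{k+1})-J(x_k)\big)^\top\boldsymbol Q_k,\\
w_3&=\phi_kJ(x_{k+1})^\top\Delta\boldsymbol Q,\\
w_4&=(\phi_k-\phi_{k-1})J(x_k)^\top\boldsymbol Q_k .
\end{aligned}
$$

By (1), (2) and $M\ge G$,

$$
\begin{aligned}
\tfrac2{a_k}\|w_1\|^2&\le\frac{V_{k+1}-V_k}{2M^2\phi_k}\le\frac{\sqrt{V_{k+1}}-\sqrt{V_k}}{M^2},\\
\tfrac2{a_k}\|w_2\|^2&\le\tfrac2{a_k}(F+H\phi_kq_k)^2\|\Delta x\|^2\le\frac{a_k}2\|\Delta x\|^2,\\
\tfrac2{a_k}\|w_3\|^2&\le\frac{G^2\phi_k}{2M^2}\|\Delta\boldsymbol Q\|^2\le\frac{\phi_k}2\|\Delta\boldsymbol Q\|^2,\\
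\tfrac2{a_k}\|w_4\|^2&\le\tfrac12\|w_4\|\le\frac{GB}2(\phi_k-\phi_{k-1}).
\end{aligned}
$$

The last line uses $\|w_4\|\le G\phi_kq_k\le a_k/4$. By Cauchy–Schwarz, $\|e_{k+1}\|^2/(2a_k)$ is at most the sum of these four bounds.

*Summation.* Substitute (4) and (5) into (3). The bounds for $w_2$ and $w_3$ cancel against the quadratic terms, and all other terms telescope over $k=s,\dots,t-1$. The sum in the lemma is thus at most

$$
S_t-S_s+E_s-E_t+\phi_t\big(M^{-2}+GB/2\big).
$$

By (2), $\|\ell_k\|\le a_k/4$ for all $k$, so $\|e_k\|\le a_k/2$. Therefore

$$
E_s-E_t\le a_s\Big(\frac18+\frac D2\Big)+a_t\Big(\frac D2+D^2\Big)\le(D+1)^2\phi_t(4GB+4M^2+2).
$$

As $M\ge G$, we may take $C=(D+1)^2(4G+4+2G^{-2})+G/2+G^{-4}$. ∎

### Constraint Violation

Let $B=q_t$ be the largest of $q_1,\dots,q_T$. We show that $B\le\bar B$, and for this we may assume

$$
B>\max\{4R,\ M^2,\ \sqrt{8FD/\delta}\}.
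$$

Since $q_1,q_2<B/2$, there is a last round $s\in[2,t)$ with $q_s\le B/2$. Put $n=t-s$. By (2), $\phi_s\ge q_{s+1}>B/2$.

Apply Lemma 1 on this interval with $u=\hat x$. For $s<k\le t$ we have $-\boldsymbol Q_k^\top\boldsymbol g(\hat x)\ge\delta q_k>\delta B/2$, and

$$
f_k(\hat x)-f_k(x_k)\le FD\le\delta B^2/8\le\delta\phi_sB/4 .
$$

So every summand is at least $\delta\phi_sB/4$. Moreover, $S_t=0$ and $S_s\ge\phi_sB^2/4$. The lemma gives

$$
\frac{\phi_sB}4\,(n\delta+B)\le C\phi_t(B+M^2)\le2C\phi_tB. \tag{6}
$$

On the interval, $\sqrt{V_k}\le\sqrt{V_s}+2F\sqrt n$ and $q_k\le B$, so $\phi_t\le\phi_s+B+2F\sqrt n$. Combining this with (6), $\phi_s>B/2$ and $B^2>8FD/\delta$, we get

$$
n\delta+B\le8C\,\frac{\phi_t}{\phi_s}\le8C\Big(3+\frac{4F\sqrt n}B\Big)
\le24C+8C\sqrt{\frac{2F}D\,n\delta}\le24C+\frac{32C^2F}D+n\delta .
$$

The last step is the AM–GM inequality. Cancelling $n\delta$ proves $B\le\bar B$.

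Finally, $\boldsymbol g(x_k)\le\boldsymbol Q_k-\boldsymbol Q_{k-1}$ for $k\ge2$. Hence $\mathcal V(t)\le R+q_t\le R+\bar B$ for every $t\in[T]$.

### Regret Analysis

The first two rounds contribute at most $2FD$. For $t\ge2$, apply Lemma 1 with $s=2$, $u=x^*$ and $B=\bar B$. Since $\boldsymbol Q_k^\top\boldsymbol g(x^*)\le0$, $S_2\ge0$ and $M^2\le\bar B$,

$$
\mathcal R(t)\le2FD+\phi_t\big(\tfrac12\bar B^2+2C\bar B\big).
$$

The schedule gives $\phi_t\le\sqrt{V_t}+\bar B+2F+R$, which completes the proof of Theorem 1. ∎

## 5 Conclusion

Both guarantees of Optimistic-COCO follow from one interval inequality. For the violation, the trajectory determines the interval and its length cancels, so there is no drift window to tune. The proof also explains the better dependence on $\delta$. Because $\phi_{t-1}\ge q_t$, the multiplier $\phi_{t-1}\boldsymbol Q_t$ has norm at least $q_t^2$. It therefore outweighs the losses once the queue has length of order $1/\sqrt\delta$.

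## Appendix: The Constants $G$ and $M$

This appendix justifies Remark 1.

**Proposition 1.** *Let $G$ be any constant satisfying Assumption 3, without requiring (1).*

*(a) The bounds of Theorem 1 hold whenever $M\ge M_0$, where $M_0^2=\mathcal O(1/\sqrt\delta)$ depends only on $D,F,G,R,m,\delta$. In particular, $M=M_0$ gives $\mathcal V(t)=\mathcal O(1/\sqrt\delta)$.*

*(b) There are fixed $D,F,G,R,m$ such that, for every $M$, some instance with $\delta>0$ has bounded $V_t$ and linearly growing violation.*

*Proof of (a).* Put $h=\sqrt m\,G\ge H$ and $C'=(1+h)C$, and define

$$
B'=\max\{4R,\ \sqrt{8FD/\delta},\ 24C'+32C'^2F/D\},\qquad M_0^2=\max\{G^2,\ hB'\}.
$$

Condition (1) was used only to obtain $F+H\phi_kq_k\le a_k/2$ for $k<t$, in the bound for $w_2$. By (2), this inequality also holds when $hq_k\le M^2$. It suffices to show that $hq_k\le M^2$ in every round.

Suppose that $t$ is the first round with $hq_t>M^2$, and put $B=q_t$. Then Lemma 1 is valid up to round $t$, and $B=\max_{k\le t}q_k>B'$. The violation argument used $B>M^2$ only in the last inequality of (6). That inequality now holds with $2C'$ in place of $2C$, because $M^2<hB$. The argument therefore gives $B\le B'$, a contradiction. ∎

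*Proof of (b).* Take $m=10^4$, $r=1/200$ and $\mathcal X_0=[-r,r]^2$, with points $x=(y,z)$ and $x_1=0$. Let $g_i(x)=\|x\|^2/2-\delta$ for all $i$. Let $f_t(x)=-y$, except that $f_\tau(x)=-y-z$ in one round $\tau\ge3$. For $0<\delta<r^2/2$, Assumptions 1–4 hold with $D=G=R=1$ and $F=2$, and $V_t\le3$.

All coordinates of the queue are equal, so $J(x_t)^\top\boldsymbol Q_t=100\,q_tx_t$. Thus $z_t=0$ for $t\le\tau$, and for $t\ge\tau$,

$$
z_{t+1}=\Pi_{[-r,r]}\Big((1-2\alpha_t)z_t+\beta_tz_{t-1}+2\eta_t\mathbf 1_{\{t=\tau\}}-\eta_t\mathbf 1_{\{t=\tau+1\}}\Big),
$$

where $\Pi$ is projection, $\alpha_t=100\,\eta_t\phi_{t-1}q_t$ and $\beta_t\ge0$. Call round $t$ *heavy* if

$$
q_t>\max\Big\{M^2+1,\ \tfrac12\max_{k\le t}q_k\Big\}.
$$

In a heavy round, (2) and $\phi_t\le\phi_{t-1}+2F+R\le2\phi_{t-1}$ give $a_t\le24\phi_{t-1}q_t$. Hence $\alpha_t>2$.

First run the recursion with $\delta=0$, so that $q_t$ is nondecreasing. If there is no exceptional round, then $q_t\to\infty$. Otherwise $x_t\to0$ while $\phi_t$ and $a_t$ stay bounded, so $\theta_t\to(-1,0)$, which contradicts $x_{t+1}-x_t\to0$. Since $q_\tau$ does not depend on $f_\tau$, we can choose $\tau$ with $q_\tau>M^2+1$. All rounds $t\ge\tau$ are then heavy.

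The recursion now gives $z_{\tau+1}>0$. From then on the signs of $z_t$ alternate and $|z_{t+1}|\ge\min\{r,3|z_t|\}$. So some round $N\ge\tau+2$ is heavy and satisfies $z_Nz_{N-1}<0$ and $|z_N|>r/2$.

These three conditions are strict inequalities, and the first $N$ iterates depend continuously on $\delta$. They therefore also hold for some $\delta\in(0,r^2/2)$. For this $\delta$, the recursion gives $z_{N+1}=-r\operatorname{sign}(z_N)$. Hence $g_i(x_{N+1})\ge r^2/2-\delta>0$, the queue grows, and the three conditions hold again in round $N+1$. By induction, $g_i(x_t)\ge r^2/2-\delta$ for all $t>N$. ∎
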